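\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{mypro}{Proposition}[section]
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mylem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{mydef}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bT}{\boldsymbol{\Theta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\im}{\operatorname{im}}
\title{\bf Linear Quadratic Leader-follower Stochastic Differential Games:
When Closed-Loop Solvability Forces Time Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad A linear quadratic leader-follower game is closed-loop solvable when one linear feedback of the current state produces the leader's optimal commitment from every initial state. Without noise, this can happen even though the commitment is time inconsistent. We ask which kinds of noise rule it out. We consider homogeneous games with bounded deterministic coefficients, in which both players' problems are uniformly convex and the leader can steer the follower's adjoint variable. The state diffusion matrix $C$ and the follower's drift and diffusion matrices $B_1,D_1$ are constant, with $\ker B_1\cap\ker D_1=\{0\}$. We give an algebraic condition on $(B_1,C,D_1)$, true whenever $D_1$ is injective, under which closed-loop solvability is equivalent to time consistency. For every triple violating the condition, the equivalence fails in some game. If the condition holds and the leader's cost is uniformly convex in both controls, the game is closed-loop solvable exactly when the leader attains the team optimum. On compact families of such time-invariant games, with horizon and triple fixed, the worst-case loss of every well-posed memoryless linear strategy is at least a fixed fraction of the gap between the Stackelberg and team values.

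\vspace{2mm}
\noindent{\bf Keywords:} Stackelberg game, closed-loop solvability, time consistency, team optimum, multiplicative noise, controlled invariant subspace

\section{Introduction}

We begin with notation. Fix a horizon $T>0$. Matrices carry the Frobenius norm $|\cdot|$, and $\mathbb S^n$ denotes the symmetric $n\times n$ matrices. Let $W$ be a one-dimensional Brownian motion with augmented filtration $\mathbb F=\{\mathcal F_t\}$. We write $L^2_{\mathcal F_t}$ for the square-integrable $\mathcal F_t$-measurable variables, and $L^2_{\mathbb F}(t,T)$ for the square-integrable progressively measurable processes. Their norms are
\[
\|a\|=(\E|a|^2)^{1/2},\qquad \|f\|_t=\Big(\E\int_t^T|f(s)|^2ds\Big)^{1/2}.
\]
The letter $c$ denotes a positive constant that may change from line to line.

On an interval $[t,T]$, the state obeys the stochastic differential equation (SDE)
\begin{equation}\label{state}
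dx=(Ax+B_1u_1+B_2u_2)\,ds+(Cx+D_1u_1+D_2u_2)\,dW,\qquad x(t)\in L^2_{\mathcal F_t}.
\end{equation}
Here $x$ takes values in $\R^n$, and $u_i\in L^2_{\mathbb F}(t,T)$ takes values in $\R^{m_i}$. The space of such $u_i$ on $[0,T]$ is $\mathcal U_i$. A solution $z=(x,u_1,u_2)$ is called a {\it trajectory}. Player $i$ pays $J_i^t(z)=b_i^t(z,z)$, where
\begin{equation}\label{cost}
b_i^t(z,z')=\E\Big\{\int_t^T\ip{M^iz}{z'}\,ds+\ip{G^ix(T)}{x'(T)}\Big\},\qquad
M^i=\begin{pmatrix}Q^i&S_1^{i\top}&S_2^{i\top}\\ S^i_1&R^i_{11}&R^i_{12}\\ S^i_2&R^i_{21}&R^i_{22}\end{pmatrix},
\end{equation}
and $M^i(\cdot),G^i$ are symmetric.

Player 1 follows and Player 2 leads. A trajectory is a {\it response} if $u_1$ minimizes $J_1^t$ for the given $x(t)$ and $u_2$. A response is an {\it open-loop Stackelberg equilibrium}, or simply an {\it equilibrium}, if it minimizes $J_2^t$ among responses with the same $x(t)$. The equilibrium on $[0,T]$ from $x_0\in\R^n$ is written $\bar z=(\bar x,\bar u_1,\bar u_2)$, and $V(x_0)=J_2^0(\bar z)$.

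Simaan and Cruz \cite{SC} observed that a Stackelberg solution need not remain optimal when the game is restarted. Classes of deterministic games in which it does remain optimal were studied in \cite{Xie,Mino,CLL}; see also \cite{DJLS}. The history dependence of optimal commitments is a familiar theme in macroeconomics \cite{KP,SW}. For the linear quadratic (LQ) stochastic game, Yong \cite{Yong} represented the equilibrium as a feedback of $x$ and $n$ further state variables, provided a Riccati equation is solvable. Sun, Wang and Wen \cite{SWW} showed that $x$ alone suffices in uniformly convex-concave zero-sum games. Games in which the follower reacts to the leader's feedback law, rather than to the control process, are treated in \cite{PC,BCS,HHHP}. L\"u, Ma and Wang \cite{LMW} construct time-consistent solutions in that setting.

Our starting point is the paper of Li and Shi \cite{LS}, continued in \cite{LS2}. It carries the closed-loop solvability of \cite{SY,SLY} over to leader-follower games. Their closed-loop Stackelberg equilibrium \cite[Definition 2.3]{LS} requires one law $u_2=\Theta x+v$ to be optimal for all initial states. Their Definition 4.1 also allows feedback of the follower's backward variable. They then pass to Yong's enlarged state and derive necessary conditions there. The first two notions use no memory, and this suggests a question:
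\begin{quote}
\it If the leader's commitment can be carried out without memory, can the leader still wish to break it?
\end{quote}
Without noise the answer is yes, because the current state can reveal the initial one (Example \ref{ex1}). We show that with noise the answer is governed by the triple $(B_1,C,D_1)$. Call a subspace $\mathcal V\subseteq\R^n$ {\it silent} if
\begin{equation}\label{silent}
\mathcal V\subseteq B_1(\ker D_1),\qquad C\mathcal V\subseteq\mathcal V+\im D_1 .
\end{equation}
The follower can push the state along such a subspace without directly changing the diffusion, and can keep the induced noise inside it.

Our standing assumptions are (H1)--(H3) below. The data are bounded and deterministic, $B_1,C,D_1$ are constant with $\ker B_1\cap\ker D_1=\{0\}$, both players' problems are uniformly convex, and the leader can steer the follower's backward variable. Under these assumptions we prove the following.
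\begin{itemize}
\item If no nonzero subspace is silent, the game is closed-loop solvable if and only if its equilibrium is time consistent. Both are equivalent to stationarity of the leader's cost with respect to {\it both} controls. A memoryless linear representation on an arbitrarily short terminal interval already forces these properties (Theorem \ref{main}).
\item If also the leader's cost is uniformly convex in $(u_1,u_2)$, these properties hold exactly when the leader attains the team optimum, that is, the minimum of $J_2^0$ over both controls. On compact time-invariant families with $T,B_1,C,D_1$ fixed, the worst-case loss of well-posed memoryless linear strategies is at least a constant times the gap to the team value. Under a nondegeneracy condition this order is exact (Theorem \ref{team}).
\item If a nonzero silent subspace exists, some game with the given $(B_1,C,D_1)$ is closed-loop solvable and time inconsistent (Theorem \ref{sharp}).
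\end{itemize}
The dimensions and the horizon are arbitrary, and solvability of Yong's Riccati equation is not assumed.

Several ingredients are borrowed. It is classical that time consistency corresponds to the vanishing of a multiplier; see \cite{DJLS} and \cite[Example 1.1]{LMW}. Treating the follower's adjoint variable as a forward state goes back to Kydland and Prescott \cite{KP}, and treating its martingale integrand as a control appears in \cite{KZ,HHHP}. The second condition in \eqref{silent} is controlled invariance \cite{Won}, applied to the diffusion. The main new step is Proposition \ref{key}, which bounds the multiplier by the distance of the equilibrium from an $n$-dimensional subspace.

Section 2 contains the definitions and two tools. Section 3 describes the follower's responses and the role of \eqref{silent}. Section 4 proves the three theorems. Examples are in Section 5, and Section 6 concludes.

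\section{Preliminaries}

We first recall a theorem of Sun, Li and Yong \cite[Section 4]{SLY}. Consider the system
\begin{equation}\label{slq}
d\xi=(\mathcal A\xi+\mathcal B\alpha)\,ds+(\mathcal C\xi+\mathcal D\alpha)\,dW
\end{equation}
on $[0,\tau]$, with running cost $\ip{\mathcal Q\xi}{\xi}+2\ip{\mathcal S\xi}{\alpha}+\ip{\mathcal R\alpha}{\alpha}$ and terminal cost $\ip{\mathcal G\xi(\tau)}{\xi(\tau)}$. All coefficients are bounded and deterministic, and $\mathcal Q,\mathcal R,\mathcal G$ are symmetric.

\begin{mypro}\label{sly}
Suppose that, for $\xi(0)=0$ and all $\alpha$, the expected cost is at least $c\,\E\int_0^\tau|\alpha|^2ds$. Then there is $\Pi\in C([0,\tau];\mathbb S^{\dim\xi})$ such that $\mathcal R+\mathcal D^\top\Pi\mathcal D$ is uniformly positive definite and
\begin{gather*}
\dot\Pi+\Pi\mathcal A+\mathcal A^\top\Pi+\mathcal C^\top\Pi\mathcal C+\mathcal Q-\Lambda^\top(\mathcal R+\mathcal D^\top\Pi\mathcal D)\Lambda=0,\qquad\Pi(\tau)=\mathcal G,\\
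\Lambda=-(\mathcal R+\mathcal D^\top\Pi\mathcal D)^{-1}(\mathcal B^\top\Pi+\mathcal D^\top\Pi\mathcal C+\mathcal S).
\end{gather*}
From each deterministic initial pair $(t,a)$, the minimal cost is $\ip{\Pi(t)a}{a}$ and the unique optimal control is $\alpha=\Lambda\xi$.
\end{mypro}

The second tool reduces random initial data to deterministic ones. Let $\mathbb F^t=\{\mathcal F^t_s\}_{s\ge t}$ be the augmented filtration of $W(\cdot)-W(t)$. Let $(\theta_j)$ be an orthonormal basis of the scalar space $L^2_{\mathcal F_t}$. The {\it components} of a process $f\in L^2_{\mathbb F}(t,T)$ are $f^j(s)=\E[\theta_jf(s)\,|\,\mathcal F^t_s]$.

\begin{mylem}\label{comp}
We have $f=\sum_j\theta_jf^j$ and $\E\ip{f(s)}{g(s)}=\sum_j\E\ip{f^j(s)}{g^j(s)}$. Homogeneous linear It\^o equations and linear relations with deterministic coefficients on $[t,T]$ are inherited by the components. The initial values $f^j(t)=\E[\theta_jf(t)]$ are deterministic.
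\end{mylem}

\begin{proof}
The $\sigma$-fields $\mathcal F_t$ and $\mathcal F^t_s$ are independent and generate $\mathcal F_s$. So $L^2_{\mathcal F_s}$ is the Hilbert tensor product of their $L^2$ spaces. Multiplication by $\theta_j$ commutes with deterministic matrices and with $ds$- and $dW$-integrals starting at $t$. Compare coefficients in the orthogonal expansions.
\end{proof}

We return to the game and make two assumptions.

\textbf{(H1)} The coefficients in \eqref{state}--\eqref{cost} are bounded, measurable and deterministic. The matrices $B_1,C,D_1$ are constant, and $\ker B_1\cap\ker D_1=\{0\}$.

\textbf{(H2)} There is $\lambda>0$ such that, for every $t<T$ and every trajectory $z$ on $[t,T]$ with $x(t)=0$,
\[
J_1^t(z)\ge\lambda\|u_1\|_t^2\ \text{ if }u_2=0,\qquad J_2^t(z)\ge\lambda\|u_2\|_t^2\ \text{ if $z$ is a response}.
\]
For instance, (H2) holds if $G^i\ge0$ and $\ip{M^iz}{z}\ge\lambda|u_i|^2$ for $i=1,2$. Under (H1)--(H2), responses and equilibria exist, are unique, and depend linearly on their data. Let $\mathcal Z$ be the space of trajectories on $[0,T]$ with $x(0)=0$, and let $\mathcal Z_1\subseteq\mathcal Z$ consist of those with $u_2=0$.

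\begin{mydef}\label{defs}
(i) The game is {\it closed-loop solvable} if there are $\Theta\in L^2(0,T;\R^{m_2\times n})$ and $v\in\mathcal U_2$ such that $\bar u_2=\Theta\bar x+v$ for every $x_0$.

(ii) The equilibrium is {\it time consistent} if, for all $x_0$ and $t<T$, its restriction to $[t,T]$ is an equilibrium on $[t,T]$.

(iii) The equilibrium is {\it stationary} if $b_2^0(\bar z,\delta)=0$ for all $x_0$ and all $\delta\in\mathcal Z$.
\end{mydef}

\begin{Remark}
A closed-loop Stackelberg equilibrium in the sense of \cite[Definition 2.3]{LS} satisfies (i), because the competing strategies with $\Theta=0$ produce all open-loop controls. We do not require in (i) that the closed-loop system have only one solution; that property is considered in Definition \ref{det}. If the inhomogeneous terms of \cite{LS} are added, the equilibrium becomes affine in $x_0$, with the present equilibrium as its linear part. Since $v$ absorbs the rest, such a game satisfies (i) exactly when its homogeneous part does.
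\end{Remark}

\section{LQ problem of the follower}

For a trajectory $z$ on $[t,T]$, let $(y,k)$ solve the backward SDE (BSDE)
\begin{equation}\label{adj}
dy=-(A^\top y+C^\top k+Q^1x+S_1^{1\top}u_1+S_2^{1\top}u_2)\,ds+k\,dW,\qquad y(T)=G^1x(T).
\end{equation}
For every trajectory $\pi=(p,w,0)$ on $[t,T]$, It\^o's formula for $\ip yp$ gives
\begin{equation}\label{dual}
\begin{gathered}
b_1^t(z,\pi)=\E\ip{y(t)}{p(t)}+\E\int_t^T\ip{g}{w}\,ds,\\
g=B_1^\top y+D_1^\top k+S^1_1x+R^1_{11}u_1+R^1_{12}u_2 .
\end{gathered}
\end{equation}
Thus $z$ is a response if and only if $g=0$.

Let $P$ be the Riccati solution that Proposition \ref{sly} provides for the follower's problem with $u_2=0$. Put
\begin{gather*}
\hat R_{1j}=R^1_{1j}+D_1^\top PD_j,\qquad \hat S_j=B_j^\top P+D_j^\top PC+S^1_j,\qquad j=1,2,\\
\hat A=A-B_1\hat R_{11}^{-1}\hat S_1,\qquad \hat C=C-D_1\hat R_{11}^{-1}\hat S_1,\qquad \hat F=\hat S_2-\hat R_{12}^\top\hat R_{11}^{-1}\hat S_1 .
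\end{gather*}
The following description of responses is known \cite{Yong,LS}.

\begin{mypro}\label{resp}
Let (H1)--(H2) hold. A trajectory is a response if and only if
\begin{equation}\label{u1}
u_1=-\hat R_{11}^{-1}(\hat S_1x+B_1^\top\eta+D_1^\top\zeta+\hat R_{12}u_2),
\end{equation}
where
\begin{equation}\label{eta}
d\eta=-(\hat A^\top\eta+\hat C^\top\zeta+\hat F^\top u_2)\,ds+\zeta\,dW,\qquad\eta(T)=0 .
\end{equation}
In that case $y=Px+\eta$.
\end{mypro}

\begin{proof}
Given $x(t)$ and $u_2$, define $u_1$ by \eqref{u1}--\eqref{eta}. By the Riccati equation, $y=Px+\eta$ and $k=P(Cx+D_1u_1+D_2u_2)+\zeta$ solve \eqref{adj}. Then \eqref{u1} says that $g=0$. The response is unique by (H2).
\end{proof}

Set $\xi=(x,\eta)$ and $\alpha=(u_2,\zeta)$. After substituting \eqref{u1}, equations \eqref{state} and \eqref{eta} take the form \eqref{slq}, and the leader's running cost becomes a quadratic form in $(\xi,\alpha)$. All coefficients are bounded and deterministic. From now on \eqref{slq} denotes this system. {\it Responses are exactly its solutions with $\eta(T)=0$.}

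For responses on $[t,T]$, standard BSDE and SDE estimates give
\begin{equation}\label{est}
\sup_{t\le s\le T}\|\xi(s)\|+\|\alpha\|_t\le c\,(\|x(t)\|+\|u_2\|_t).
\end{equation}
Taking expectations in \eqref{slq}, we then obtain
\begin{equation}\label{mean}
|\E\xi(s)-\E\xi(t)|\le c\sqrt{s-t}\,(\|x(t)\|+\|u_2\|_t).
\end{equation}
The constants do not depend on $t$.

Let $\Phi(\cdot,t)$ solve $d\Phi=\hat A\Phi\,ds+\hat C\Phi\,dW$ with $\Phi(t,t)=I$. We need two more assumptions.

\textbf{(H3)} For every $t<T$, the matrix $\E\int_t^T\Phi(s,t)^\top\hat F(s)^\top\hat F(s)\Phi(s,t)\,ds$ is positive definite.

\textbf{(H4)} The only subspace satisfying \eqref{silent} is $\{0\}$.

If $u_2$ is $\mathbb F^t$-adapted, then $\eta(t)$ is deterministic and $\ip{\eta(t)}{a}=\E\int_t^T\ip{u_2}{\hat F\Phi a}ds$. So (H3) says that such controls can give $\eta(t)$ any value in $\R^n$. Combining them with $\mathcal F_t$-measurable coefficients gives any value in $L^2_{\mathcal F_t}$. Since $\Phi$ is invertible, (H3) holds in particular if $\hat F$ has rank $n$ near $T$.

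Assumption (H4) holds if $D_1$ is injective. When $D_1=0$, it says that $\im B_1$ contains no nonzero $C$-invariant subspace. It therefore fails for deterministic games. It enters our proofs only through the next lemma.

\begin{mylem}\label{alg}
Let (H1) and (H4) hold, and let $\tau\le T$. Suppose that $H\in L^\infty(0,\tau;\R^{n\times n})$, $L\in L^2(0,\tau;\R^{m_1\times n})$ and
\[
\dot K=AK+B_1L,\qquad K(0)=0,\qquad r=CK+D_1L-KH .
\]
Then $\int_0^\tau|K|^2ds\le c\int_0^\tau|r|^2ds$, where $c$ depends only on $T,B_1,C,D_1$ and on bounds for $A$ and $H$.
\end{mylem}

\begin{proof}
Let $\mathsf P$ and $\mathsf Q$ be the orthogonal projections onto $B_1(\ker D_1)$ and $(\im D_1)^\perp$. Suppose that constant matrices $K',H'$ satisfy $K'=\mathsf PK'$ and $\mathsf Q(CK'-K'H')=0$. Then $\im K'$ is silent, so $K'=0$. By compactness and homogeneity,
\[
|K'|\le c\,|\mathsf Q(CK'-K'H')|\qquad\text{whenever }K'=\mathsf PK'\text{ and }|H'|\le\operatorname{ess\,sup}|H| .
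\]
Apply this to $K'=\mathsf PK(s)$ and $H'=H(s)$, and put $K_\perp=(I-\mathsf P)K$. Since $\mathsf QD_1=0$, we get
\begin{equation}\label{perp}
|K|\le c\,(|K_\perp|+|r|)\qquad\text{a.e.}
\end{equation}
The matrix $(I-\mathsf P)B_1$ vanishes on $\ker D_1$, so it equals $M_0D_1$ for some $M_0$. Hence
\[
\dot K_\perp=(I-\mathsf P)AK+M_0(r+KH-CK).
\]
By \eqref{perp}, $|\dot K_\perp|\le c(|K_\perp|+|r|)$. Gronwall's inequality gives $\sup|K_\perp|^2\le c\int_0^\tau|r|^2ds$, and \eqref{perp} completes the proof.
\end{proof}

Finally we test when a pair of state feedbacks is a response. For bounded deterministic $\Theta_1,\Theta_2$, put $A_\Theta=A+B_1\Theta_1+B_2\Theta_2$ and $C_\Theta=C+D_1\Theta_1+D_2\Theta_2$. Define $Y$ and the {\it defect} $\Delta$ by
\begin{gather}
\dot Y+YA_\Theta+A^\top Y+C^\top YC_\Theta+Q^1+S_1^{1\top}\Theta_1+S_2^{1\top}\Theta_2=0,\qquad Y(T)=G^1,\label{Y}\\
\Delta=B_1^\top Y+D_1^\top YC_\Theta+S^1_1+R^1_{11}\Theta_1+R^1_{12}\Theta_2 .\label{Delta}
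\end{gather}

\begin{mylem}\label{defect}
Let (H1)--(H2) hold. Along a trajectory with $u_i=\Theta_ix$ we have $g=\Delta x$. Suppose that $\Delta=0$ and that $R^1_{11}+D_1^\top YD_1$ has a bounded inverse. Then for all $x_0$ and $v_2\in\mathcal U_2$, exactly one response from $x_0$ satisfies $u_2=\Theta_2x+v_2$.
\end{mylem}

\begin{proof}
Parametrize the trajectories from $x_0$ by $v_i=u_i-\Theta_ix$. Put $\varphi=y-Yx$ and $\psi=k-Y(Cx+D_1u_1+D_2u_2)$. Then \eqref{adj} and \eqref{Y} give
\begin{gather*}
d\varphi=-\Big[A^\top\varphi+C^\top\psi+\sum_{j=1}^2(YB_j+C^\top YD_j+S_j^{1\top})v_j\Big]ds+\psi\,dW,\qquad\varphi(T)=0,\\
g=\Delta x+B_1^\top\varphi+D_1^\top\psi+\sum_{j=1}^2(R^1_{1j}+D_1^\top YD_j)v_j .
\end{gather*}
Taking $v_1=0$ and $v_2=0$ proves the first claim. Under the further assumptions, $g=0$ determines $v_1$ from $(\varphi,\psi,v_2)$. Substitution leaves a linear BSDE that does not involve $x$, and it has exactly one solution.
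\end{proof}

\section{LQ problem of the leader}

We first introduce the multiplier of the constraint $g=0$. Its state $p$ plays the role of the additional forward variable in \cite{Yong,LS}.

\begin{mypro}\label{mult}
Let (H1)--(H3) hold. A response $\bar z$ on $[0,T]$ is the equilibrium if and only if there is $\pi=(p,w,0)\in\mathcal Z_1$ with
\begin{equation}\label{lag}
b_2^0(\bar z,\delta)+b_1^0(\pi,\delta)=0,\qquad\forall\,\delta\in\mathcal Z .
\end{equation}
This $\pi$ is unique. For every response $\delta$ on $[t,T]$ with $x_\delta(t)=0$,
\begin{equation}\label{restart}
b_2^t(\bar z,\delta)=-\E\ip{p(t)}{\eta_\delta(t)} .
\end{equation}
Time consistency and stationarity are each equivalent to $p\equiv0$ for all $x_0$.
\end{mypro}

\begin{proof}
By (H2) and the Riesz theorem, exactly one $\pi\in\mathcal Z_1$ satisfies \eqref{lag} for all $\delta\in\mathcal Z_1$. Every element of $\mathcal Z$ is the sum of an element of $\mathcal Z_1$ and a response. For a response $\delta\in\mathcal Z$ we have $b_1^0(\pi,\delta)=0$. So for these $\delta$, \eqref{lag} is the leader's first-order condition, which is necessary and sufficient by (H2).

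To obtain \eqref{restart}, extend the trajectory $\delta$ by zero to $[0,t)$ and insert it in \eqref{lag}. By \eqref{dual} and Proposition \ref{resp}, $b_1^t(\delta,\pi)=\E\ip{\eta_\delta(t)}{p(t)}$.

The restriction of $\bar z$ to $[t,T]$ is a response. It is an equilibrium exactly when \eqref{restart} vanishes for all $\delta$, which by (H3) means $p(t)=0$. Next,
\begin{equation}\label{p}
dp=(Ap+B_1w)\,ds+(Cp+D_1w)\,dW,\qquad p(0)=0,
\end{equation}
so (H1) shows that $p\equiv0$ is equivalent to $\pi=0$. By \eqref{lag} and uniqueness, this is stationarity.
\end{proof}

Next we treat $\eta$ as a forward state and $\zeta$ as a control.

\begin{mypro}\label{primal}
Let (H1)--(H3) hold. There are a locally Lipschitz $\Pi=(\Pi_{ij})_{i,j=1,2}:[0,T)\to\mathbb S^{2n}$ with $\Pi_{22}>0$, and a locally bounded deterministic $\Lambda$ on $[0,T)$, such that for every $x_0$
\begin{equation}\label{rep}
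\bar\alpha=\Lambda\bar\xi,\qquad p=-(\Pi_{21}\bar x+\Pi_{22}\bar\eta)\qquad\text{on }[0,T).
\end{equation}
\end{mypro}

\begin{proof}
Fix $t<T$ and $a\in\R^{2n}$. By (H3), the $\mathbb F^t$-adapted responses with $\xi(t)=a$ form a nonempty closed affine space. By (H2), $J_2^t$ has a unique minimizer $z^{t,a}$ there, and it is linear in $a$. Define $\Pi(t)$ by $J_2^t(z^{t,a})=\ip{\Pi(t)a}{a}$. If $a=(0,a_2)$ with $a_2\ne0$, then $u_2\ne0$, so $\Pi_{22}(t)>0$ by (H2). By Lemma \ref{comp},
\begin{equation}\label{bell}
J_2^t(z)\ge\E\ip{\Pi(t)\xi(t)}{\xi(t)}\qquad\text{for every response on }[t,T].
\end{equation}
For any prescribed $\xi(t)=a\in L^2_{\mathcal F_t}$, equality is attained by $z^{t,a}:=\sum_ia^{(i)}z^{t,e_i}$, where $a^{(i)}$ are the coordinates of $a$ in the standard basis $(e_i)$. This minimizer is unique by (H2).

Fix $\tau<T$. Consider the unconstrained problem \eqref{slq} on $[0,\tau]$, with the leader's running cost and terminal weight $\Pi(\tau)$. Any solution $(\xi,\alpha)$ on $[t,\tau]$, continued by $z^{\tau,\xi(\tau)}$, is a response whose cost $J_2^t$ equals its cost in this auxiliary problem. For $t=0$ and $\xi(0)=0$, that cost is at least $\lambda\|u_2\|_0^2\ge c\|\alpha\|_0^2$, by \eqref{est}. So Proposition \ref{sly} applies.

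By this continuation and \eqref{bell}, the auxiliary value from $(t,a)$ is $\ip{\Pi(t)a}{a}$. Hence $\Pi$ is the Riccati solution on $[0,\tau]$. It is Lipschitz there, and $\Lambda$ is bounded there and does not depend on $\tau$. The equilibrium minimizes $J_2^0$ among responses with the same $\xi(0)$. It is therefore optimal for the auxiliary problem, and $\bar\alpha=\Lambda\bar\xi$.

The equilibrium gives equality in \eqref{bell} for every $t<T$. Otherwise, replacing it on $[t,T]$ by $z^{t,\bar\xi(t)}$ would give a cheaper response. The difference of the two sides of \eqref{bell} is a nonnegative quadratic form that vanishes at $\bar z$. Hence
\[
b_2^t(\bar z,\delta)=\E\ip{\Pi(t)\bar\xi(t)}{\xi_\delta(t)}
\]
for every response $\delta$ on $[t,T]$. Take $x_\delta(t)=0$, compare with \eqref{restart}, and use (H3). This gives the formula for $p$.
\end{proof}

In what follows, $\bar{\mathbf x},\bar{\boldsymbol\eta},\bar\bxi,\bar{\mathbf u}_2,\mathbf p,\mathbf w$ are the matrices whose columns correspond to $x_0=e_1,\dots,e_n$. Call a random $2n\times n$ matrix {\it flat} if its columns lie almost surely in one deterministic subspace of dimension at most $n$. The next estimate is the core of the paper.

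\begin{mypro}\label{key}
Let (H1)--(H4) hold and $0<\tau<T$. There is $c_\tau$ such that, for every flat square-integrable $\Xi$,
\begin{equation}\label{keyest}
\E\int_0^\tau|\mathbf p|^2ds\le c_\tau\,\E|\bar\bxi(\tau)-\Xi|^2 .
\end{equation}
\end{mypro}

\begin{proof}
{\it Step 1: removing the drift.} Define a deterministic invertible matrix $\Psi$ and $n\times n$ matrix processes $\rho,\mu$ by
\[
\dot\Psi=(\mathcal A+\mathcal B\Lambda)\Psi,\qquad
\Psi(0)=\begin{pmatrix}I&0\\ \bar{\boldsymbol\eta}(0)&I\end{pmatrix},\qquad
\begin{pmatrix}\rho\\ \mu\end{pmatrix}=\Psi^{-1}\bar\bxi .
\]
The matrix $(H_{ij})=\Psi^{-1}(\mathcal C+\mathcal D\Lambda)\Psi$ is bounded and deterministic on $[0,\tau]$, and
\[
d\rho=(H_{11}\rho+H_{12}\mu)\,dW,\quad d\mu=(H_{21}\rho+H_{22}\mu)\,dW,\quad\rho(0)=I,\quad\mu(0)=0 .
\]
So $\rho,\mu$ are square-integrable martingales with means $I$ and $0$. By It\^o's isometry and Jensen's inequality,
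\begin{equation}\label{H21}
\int_0^\tau|H_{21}|^2ds\le\|\mu(\tau)\|^2 .
\end{equation}

{\it Step 2: bounding $\mathbf p$ by $\mu$.} By \eqref{rep}, $\mathbf p=K\rho+\tilde K\mu$, where $(K,\tilde K)=-(\Pi_{21},\Pi_{22})\Psi$ is deterministic and Lipschitz. In particular $K=\E\mathbf p$. With $L=\E\mathbf w$, equation \eqref{p} gives $\dot K=AK+B_1L$ and $K(0)=0$. The two expressions for the diffusion coefficient of $\mathbf p$ must agree:
\[
C\mathbf p+D_1\mathbf w=K(H_{11}\rho+H_{12}\mu)+\tilde K(H_{21}\rho+H_{22}\mu).
\]
Taking expectations,
\[
CK+D_1L-KH_{11}=\tilde KH_{21}\qquad\text{a.e.}
\]
Lemma \ref{alg} and \eqref{H21} give $\int_0^\tau|K|^2ds\le c\|\mu(\tau)\|^2$. Since $\|\rho(s)\|\le c$ and $\|\mu(s)\|\le\|\mu(\tau)\|$, it follows that
\[
\E\int_0^\tau|\mathbf p|^2ds\le c\,\|\mu(\tau)\|^2 .
\]

{\it Step 3: bounding $\mu$ by the distance to $\Xi$.} As $\Xi$ is flat, some deterministic $n\times2n$ matrix $(O_1,O_2)$ with orthonormal rows annihilates $\Psi(\tau)^{-1}\Xi$. Thus
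\[
d:=\|O_1\rho(\tau)+O_2\mu(\tau)\|\le c\,\|\bar\bxi(\tau)-\Xi\| .
\]
Taking the mean shows that $|O_1|\le d$. If $d\le1/2$, then $O_2O_2^\top=I-O_1O_1^\top\ge\frac34I$, and so
\[
\|\mu(\tau)\|\le2\|O_2\mu(\tau)\|\le2d\,(1+\|\rho(\tau)\|).
\]
If $d>1/2$, use the a priori bound $\|\mu(\tau)\|\le c$. In both cases $\|\mu(\tau)\|\le cd$, which proves \eqref{keyest}.
\end{proof}

We now show that memoryless strategies produce flat states. We allow the larger class of \cite[Definition 4.1]{LS}.

\begin{mydef}\label{det}
A {\it memoryless strategy} is a pair $(\bT,v)\in L^2(0,T;\R^{m_2\times2n})\times\mathcal U_2$. An {\it outcome} is a response on $[0,T]$ with $u_2=\bT\xi+v$. The gain $\bT$ is {\it well-posed} if for every $x_0$ and $v$ there is exactly one outcome $z^{x_0}$. The {\it memoryless loss} is
\[
\ell=\inf_{\bT\text{ well-posed},\ v\in\mathcal U_2}\ \sup_{|x_0|\le1}\big[J_2^0(z^{x_0})-V(x_0)\big].
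\]
\end{mydef}

The gain $\bT=0$ is well-posed, so $\ell<\infty$.

\begin{mylem}\label{flat}
Let (H1)--(H2) hold. Let the columns of $\bxi$ be the states of $n$ responses on $[0,T]$ that satisfy $u_2=\bT\xi$ on $[t_0,T]$, where $t_0<T$ and $\bT$ is deterministic and square integrable.

(a) $\bxi(t)$ is flat for all $t$ sufficiently close to $T$.

(b) If $t_0=0$ and $\bT$ is well-posed, $\bxi(t)$ is flat for all $t\in[0,T]$.
\end{mylem}

\begin{proof}
We claim that, for $t$ in the stated range, every $\mathbb F^t$-adapted response on $[t,T]$ with $u_2=\bT\xi$ satisfies
\begin{equation}\label{apriori}
\|u_2\|_t\le c\,|\xi(t)| ,
\end{equation}
where $c$ may depend on $\bT$ but not on $t$. In case (a), \eqref{est} gives $\|u_2\|_t\le c\|\bT\|_t(|x(t)|+\|u_2\|_t)$, and $\|\bT\|_t\to0$ as $t\uparrow T$.

In case (b), the map $u_2\mapsto u_2-\bT\xi$, with $x(0)=0$, is a bounded bijection of $\mathcal U_2$. So it has a bounded inverse. Extend the given $u_2$ by zero to $[0,t)$, call the extension $u_2'$, and let $\xi'$ be the state of the response to $u_2'$ from $x(0)=0$. On $[t,T]$ the two responses have the same $(\eta,\zeta)$. On $[0,t]$, $\eta'$ solves the unforced BSDE with terminal value $\eta(t)$. The standard estimates therefore give
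\[
\sup_{s\le t}\|\xi'(s)\|+\sup_{s\ge t}\|\xi'(s)-\xi(s)\|\le c\,|\xi(t)| .
\]
Hence $\|u_2'-\bT\xi'\|_0\le c|\xi(t)|$, and \eqref{apriori} follows.

Let $\mathcal E(t)$ be the smallest subspace of $\R^{2n}$ that contains the columns of $\bxi(t)$ almost surely. It is spanned by the columns of the matrices $\E[\theta_j\bxi(t)]$. Given $a\in\mathcal E(t)$, take a corresponding finite linear combination of components. By Lemma \ref{comp} it is an $\mathbb F^t$-adapted response with $u_2=\bT\xi$ and $\xi(t)=a$. Its mean at time $s\ge t$ is a combination of columns of $\E[\theta_j\bxi(s)]$, so it lies in $\mathcal E(s)$.

By \eqref{mean} and \eqref{apriori}, there is $h>0$, independent of $t$ and $a$, such that
\[
\operatorname{dist}(a,\mathcal E(s))\le|a|/2\qquad\text{for }t\le s\le\min(t+h,T).
\]
The orthogonal projection from $\mathcal E(t)$ to $\mathcal E(s)$ is then injective. After finitely many steps we get $\dim\mathcal E(t)\le\dim\mathcal E(T)$. This is at most $n$ because $\eta(T)=0$.
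\end{proof}

\begin{mythm}\label{main}
Let (H1)--(H4) hold. The following are equivalent.

(i) The game is closed-loop solvable.

(ii) For some $t_0<T$ and some memoryless strategy $(\bT,v)$, the relation $\bar u_2=\bT\bar\xi+v$ holds on $[t_0,T]$ for every $x_0$.

(iii) The equilibrium is time consistent.

(iv) The equilibrium is stationary.

\noindent Moreover, for every $\tau\in(0,T)$ there is $c'_\tau>0$ such that
\begin{equation}\label{loss}
\ell\ge c'_\tau\,\E\int_0^\tau|\mathbf p|^2ds .
\end{equation}
In particular, $\ell>0$ whenever (i)--(iv) fail.
\end{mythm}

\begin{proof}
Clearly (i) implies (ii). By Proposition \ref{mult}, both (iii) and (iv) mean that $\mathbf p\equiv0$.

Assume (ii). Taking $x_0=0$ gives $v=0$ on $[t_0,T]$. By Lemma \ref{flat}(a), $\bar\bxi(\tau)$ is flat for $\tau$ near $T$. Proposition \ref{key} with $\Xi=\bar\bxi(\tau)$ gives $\mathbf p=0$ on $[0,\tau]$. Letting $\tau\uparrow T$ proves (iii).

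Assume $\mathbf p\equiv0$. By \eqref{rep}, $\bar\eta=N\bar x$ with $N=-\Pi_{22}^{-1}\Pi_{21}$. Hence $\bar u_2=\Theta\bar x$ for a deterministic $\Theta$ that is locally bounded on $[0,T)$. Also $\bar{\mathbf x}$ is the fundamental solution of a linear SDE with locally bounded coefficients, so $\bar{\mathbf x}(t)$ is invertible for $t<T$.

It remains to show that $\Theta$ is square integrable near $T$. By \eqref{bell}, the equilibrium on $[t,T]$ from $a\in\R^n$ is $z^{t,(a,N(t)a)}$. Write its state as $X(\cdot)a$ and its leader's control as $U(\cdot)a$. Comparison with $u_2=0$, using (H2) and \eqref{est}, gives $\|U\|_t\le c$ uniformly in $t$. By \eqref{mean}, we can fix $t$ so that $|\E X(s)-I|\le1/2$ on $[t,T]$. On this interval $\bar z=z^{t,\bar\xi(t)}$, so $\bar{\mathbf x}=X\bar{\mathbf x}(t)$ and $\bar{\mathbf u}_2=U\bar{\mathbf x}(t)$. Hence $U=\Theta X$, and $\Theta=(\E U)(\E X)^{-1}\in L^2(t,T)$. This proves (i).

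For \eqref{loss}, take a strategy with well-posed gain, and let $\ell'$ be its supremum in Definition \ref{det}. By the leader's first-order condition and (H2),
\[
\lambda\|u_2^{x_0}-\bar{\mathbf u}_2x_0\|_0^2\le\ell'\qquad\text{for }|x_0|\le1 .
\]
The responses $(z^{e_i}-z^{-e_i})/2$ start from $e_i$, satisfy $u_2=\bT\xi$, and obey the same bound. Let $\bxi$ be the matrix of their states. By \eqref{est}, $\E|\bar\bxi(\tau)-\bxi(\tau)|^2\le c\ell'$, with $c$ independent of the strategy. By Lemma \ref{flat}(b), $\bxi(\tau)$ is flat. Now apply Proposition \ref{key}.
\end{proof}

\begin{Remark}
If $J_2^0=\pm J_1^0$, the follower's first-order condition gives $\pi=0$ in \eqref{lag}. So identical-interest and zero-sum games satisfying the assumptions have stationary equilibria. This agrees with the state feedback found in \cite{SWW}. Theorem \ref{main} says that, under (H1)--(H4), every closed-loop solvable game has this feature: the follower's incentive constraint has multiplier zero.
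\end{Remark}

When the leader's cost is jointly convex, stationarity has a direct meaning.

\textbf{(H5)} There is $\lambda'>0$ such that $J_2^0(z)\ge\lambda'(\|u_1\|_0^2+\|u_2\|_0^2)$ for all $z\in\mathcal Z$.

Extending trajectories by zero shows that (H5) implies the second half of (H2). Apply Proposition \ref{sly} to the {\it team problem} of minimizing $J_2^0$ over both controls. We obtain a Riccati solution $P^*$, optimal feedbacks $u_i=\Theta_i^*x$, and a value $V^*\le V$. Let $Y^*,\Delta^*$ be given by \eqref{Y}--\eqref{Delta} for these feedbacks, and put
\[
\kappa=\sup_{|x_0|\le1}\big[V(x_0)-V^*(x_0)\big].
\]
Thus $\kappa$ is what the leader loses by not choosing $u_1$, and $\ell$ is the further loss from having no memory.

\begin{mythm}\label{team}
Let (H1)--(H5) hold.

(a) The game is closed-loop solvable if and only if $\kappa=0$, and this holds if and only if $\Delta^*=0$ a.e.

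(b) For constant data, these conditions are equivalent to finitely many rational equations in the data. The equations depend only on the dimensions and do not involve $T$.

(c) Fix $T,B_1,C,D_1$. Let $\mathscr K$ be a compact set of constant values of the remaining data, each satisfying (H1)--(H5). Then there is $c_1>0$ such that
\[
\ell\ge c_1\kappa\qquad\text{on }\mathscr K .
\]
Suppose also that $R^1_{11}+D_1^\top Y^*(s)D_1$ is invertible for all $s\in[0,T]$, at every point of $\mathscr K$ where $\kappa=0$. Then there is $c_2$ such that $\ell\le c_2\kappa$ on $\mathscr K$.
\end{mythm}

\begin{proof}
(a) Identify $\mathcal Z$ with $\mathcal U_1\times\mathcal U_2$. Define bounded operators $\mathscr M,\mathscr N$ by
\[
b_2^0(\delta,\delta')=\ip{\mathscr M\delta}{\delta'},\qquad b_1^0(\delta,\pi')=\ip{\mathscr N\delta}{w'}\quad\text{for }\pi'=(p',w',0)\in\mathcal Z_1 .
\]
By (H5), $\mathscr M$ is coercive. By (H2), $\|\mathscr N^*w'\|_0\ge\lambda\|w'\|_0$. So $\mathscr S=\mathscr N\mathscr M^{-1}\mathscr N^*$ is bounded and coercive.

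Let $z^*$ be the team optimum from $x_0$, with state $x^*=\mathbf x^*x_0$, and put $\delta=\bar z-z^*$. Since $b_2^0(z^*,\cdot)$ vanishes on $\mathcal Z$, equation \eqref{lag} reads $\mathscr M\delta+\mathscr N^*w=0$. Since $\bar z$ is a response, \eqref{dual} and Lemma \ref{defect} give $\mathscr N\delta=-\Delta^*x^*$. Therefore
\begin{equation}\label{schur}
w=\mathscr S^{-1}(\Delta^*x^*),\qquad V(x_0)-V^*(x_0)=\ip{\mathscr M\delta}{\delta}=\ip{\mathscr Sw}{w}.
\end{equation}
The matrix $\E[\mathbf x^*\mathbf x^{*\top}]$ is bounded. It dominates $(\E\mathbf x^*)(\E\mathbf x^*)^\top$, which is uniformly positive definite because $\E\mathbf x^*$ is the fundamental solution of a linear ordinary differential equation. Summing \eqref{schur} over $x_0=e_1,\dots,e_n$ gives
\begin{equation}\label{kappa}
c^{-1}\|\Delta^*\|_0^2\le\kappa\le c\,\|\Delta^*\|_0^2 .
\end{equation}
Also $\mathbf w=0$ exactly when $\Delta^*=0$. Theorem \ref{main} now gives (a).

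(b) We use the ascending chain argument for polynomial vector fields; see \cite{NY}. Let $D=(D_1,D_2)$ and $R^2=(R^2_{ij})$. Collect the data, $P^*$, $(R^2+D^\top P^*D)^{-1}$ and $Y^*$ in one vector $\sigma(s)$. It solves an autonomous polynomial differential equation, and $\Delta^*$ is a polynomial in $\sigma$. Hence the $j$th derivative of $\Delta^*$ equals $h_j(\sigma)$, where the polynomial matrix $h_j$ depends only on the dimensions.

By Hilbert's basis theorem, there is $\nu\ge1$ such that the entries of $h_\nu$ lie in the ideal generated by those of $h_0,\dots,h_{\nu-1}$. So the jet $\mathbf j=(h_0(\sigma),\dots,h_{\nu-1}(\sigma))$ satisfies a linear equation
\begin{equation}\label{jet}
\frac{d\mathbf j}{ds}=\mathbf M(\sigma(s))\,\mathbf j
\end{equation}
with $\mathbf M$ polynomial. Thus $\Delta^*\equiv0$ if and only if $\mathbf j(T)=0$. Finally, $\sigma(T)$ consists of the data, $G^2$, $(R^2+D^\top G^2D)^{-1}$ and $G^1$.

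(c) {\it Uniformity of constants.} The functions $P$ and $\sigma$ depend continuously on the data in the supremum norm. The solution operators of the linear equations, and hence $\mathscr M,\mathscr N,\mathscr S^{-1}$, depend continuously on the data in operator norm. For fixed $\tau<T$, the matrix $\Pi(\tau)$ is continuous in the data as well. Indeed, it is obtained by minimizing a coercive quadratic functional under a surjective linear constraint, and both vary continuously in norm. By the Riccati equation, $\Pi$ and $\Lambda$ on $[0,\tau]$ are then continuous in the data, and so is $\bar{\boldsymbol\eta}(0)=-\Pi_{22}(0)^{-1}\Pi_{21}(0)$. The constants in \eqref{keyest}, \eqref{loss} and \eqref{kappa} were obtained from $T,B_1,C,D_1$, bounds for the data and these objects, and the coercivity constant of $\mathscr M$. They can therefore be chosen uniformly on $\mathscr K$.

{\it Lower bound.} Suppose it fails. By \eqref{kappa}, there is a convergent sequence of games in $\mathscr K$, indexed by $i$, with $\Delta_i^*\ne0$ and $\ell_i/\|\Delta_i^*\|_0^2\to0$.

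By \eqref{jet}, the functions $\mathbf j_i/|\mathbf j_i(T)|$ are uniformly bounded and uniformly Lipschitz. A subsequence converges uniformly. The limit is the jet of its first entry and is nonzero at $T$, so that entry is not identically zero. Hence, along the subsequence, $\Delta_i^*/\|\Delta_i^*\|_0$ converges uniformly to some $\Delta_\infty\ne0$. By \eqref{schur},
\[
\mathbf w_i/\|\Delta_i^*\|_0\longrightarrow\mathbf w_\infty=\mathscr S^{-1}(\Delta_\infty\mathbf x^*)\ne0\qquad\text{in }L^2_{\mathbb F}(0,T),
\]
where $\mathscr S$ and $\mathbf x^*$ belong to the limiting game. By \eqref{p}, $\mathbf p_i/\|\Delta_i^*\|_0$ converges to the state $\mathbf p_\infty$ driven by $\mathbf w_\infty$. It is nonzero by (H1). Choose $\tau<T$ with $\E\int_0^\tau|\mathbf p_\infty|^2ds>0$. Then \eqref{loss} contradicts $\ell_i/\|\Delta_i^*\|_0^2\to0$.

{\it Upper bound.} The zero strategy shows that $\ell$ is bounded on $\mathscr K$. By \eqref{kappa}, it suffices to treat games with $\|\Delta^*\|_0$ small. By compactness and the extra assumption, $R^1_{11}+D_1^\top Y^*D_1$ has a uniformly bounded inverse for these games.

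Keep $\Theta_2=\Theta_2^*$. The right side of \eqref{Delta} is affine in $\Theta_1$, with coefficient $R^1_{11}+D_1^\top YD_1$. So, for $Y$ within a fixed distance of $Y^*(s)$, the equation $\Delta=0$ defines a bounded function $\Theta_1(s,Y)$ that is Lipschitz in $Y$. It satisfies
\[
|\Theta_1(s,Y^*(s))-\Theta_1^*(s)|\le c\,|\Delta^*(s)| .
\]
Insert this function in \eqref{Y}. For small $\|\Delta^*\|_0$, Gronwall's inequality shows that the solution exists on $[0,T]$ and that
\[
\sup_{[0,T]}|Y-Y^*|+\|\Theta_1-\Theta_1^*\|_0\le c\,\|\Delta^*\|_0 .
\]
By Lemma \ref{defect}, the gain $\bT=(\Theta_2^*,0)$ is well-posed, and its outcome for $v=0$ is $u_1=\Theta_1x$, $u_2=\Theta_2^*x$. These controls differ from the team controls by at most $c\|\Delta^*\|_0|x_0|$ in norm. So their cost is at most $V^*(x_0)+c\|\Delta^*\|_0^2|x_0|^2$. Since $V\ge V^*$, \eqref{kappa} gives $\ell\le c_2\kappa$.
\end{proof}

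The last theorem shows that (H4) is the exact condition on $(B_1,C,D_1)$.

\begin{mythm}\label{sharp}
Let $B_1,C,D_1$ be constant matrices with $\ker B_1\cap\ker D_1=\{0\}$, and suppose that (H4) fails. For every $T>0$ there is a game with these matrices and $m_2=n$ that satisfies (H1)--(H3) and (H5), is closed-loop solvable with a well-posed gain, and has a time-inconsistent equilibrium.
\end{mythm}

\begin{proof}
Let $\mathcal V\ne\{0\}$ be silent. By \eqref{silent}, we can choose $F$ so that $\tilde C=C+D_1F$ maps $\mathcal V$ into itself. Take an eigenvector $a$ of $\tilde C$ in the complexification of $\mathcal V$, and a left eigenvector $b^\top$ of $\tilde C$ for the same eigenvalue. Then $ab^\top$ commutes with $\tilde C$. Its real or imaginary part is a real matrix $K_0\ne0$ with
\[
K_0\tilde C=\tilde CK_0,\qquad\im K_0\subseteq\mathcal V .
\]
Again by \eqref{silent}, there is $L_0$ with $B_1L_0=K_0$ and $D_1L_0=0$. We may scale $(K_0,L_0)$ to be as small as we like.

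Put $A=-B_1F$ and $B_2=D_2=0$. Write $\tilde u_1=u_1-Fx$ and $\tilde u_2=u_2-x$, so that $dx=B_1\tilde u_1\,ds+(\tilde Cx+D_1\tilde u_1)\,dW$. Define
\[
J_1^t=\E\int_t^T\big(|\tilde u_1|^2+|\tilde u_2|^2\big)ds,\qquad
J_2^t=J_1^t+2\,\E\int_t^T\big(s\ip{K_0x}{\tilde u_2}-\ip{L_0x}{\tilde u_1}\big)ds .
\]
On $\mathcal Z$, the norms of $(\tilde u_1,\tilde u_2)$ and $(u_1,u_2)$ are equivalent, and $\|x\|_0\le c\|\tilde u_1\|_0$. So (H2) and (H5) hold for small $(K_0,L_0)$. Here $\hat F=-I$, which gives (H3).

Let $\bar z$ be the trajectory with $\tilde u_1=0$ and $\tilde u_2=0$, so that $d\bar x=\tilde C\bar x\,dW$. It is a response because $J_1^0(\bar z)=0$. Put
\[
p(s)=sK_0\bar x(s),\qquad w=Fp+L_0\bar x .
\]
The identities for $K_0$ and $L_0$ show that \eqref{p} holds. For $\pi=(p,w,0)$ we have $\tilde u_1=L_0\bar x$ and $\tilde u_2=-p$. Hence, for all $\delta\in\mathcal Z$,
\[
b_1^0(\pi,\delta)=\E\int_0^T\big(\ip{L_0\bar x}{\tilde u_{1,\delta}}-s\ip{K_0\bar x}{\tilde u_{2,\delta}}\big)ds=-b_2^0(\bar z,\delta).
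\]
By Proposition \ref{mult}, $\bar z$ is the equilibrium. It is time inconsistent because $\E\mathbf p(s)=sK_0\ne0$ for $s>0$. Yet $\bar u_2=\bar x$ for every $x_0$. For $(\Theta_1,\Theta_2)=(F,I)$, equations \eqref{Y}--\eqref{Delta} give $Y=0$ and $\Delta=0$. Since $R^1_{11}=I$, the gain $(I,0)$ is well-posed by Lemma \ref{defect}.
\end{proof}

\section{Examples}

In \cite[Example 5.1]{LS}, closed-loop solvability fails because the follower's control is free of cost. Our first example removes that degeneracy and adds noise to the follower's action.

\begin{Example}\label{ex1}
Let $n=m_1=m_2=1$, $T=1$, and
\[
dx=(u_1+u_2)\,ds+\varepsilon u_1\,dW,\qquad J_i^t=\E\Big[x(1)^2+\int_t^1u_i^2\,ds\Big].
\]
Here $\hat F=P$ and $P(1)=1$, so (H1)--(H3) hold for every $\varepsilon$.

Let $\varepsilon=0$. By Jensen's inequality the equilibrium is deterministic. The follower plays $u_1=-x(1)$, so $2x(1)=x_0+\int_0^1u_2\,ds$. Minimizing the leader's cost gives
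\[
\bar u_2=-\frac{x_0}5,\qquad\bar x(s)=\Big(1-\frac{3s}5\Big)x_0,\qquad\text{hence}\qquad\bar u_2(s)=-\frac{\bar x(s)}{5-3s}.
\]
The game is closed-loop solvable. Since $\bar x(1)\ne0$ for $x_0\ne0$, a constant change of $u_1$ alters $J_2^0$ to first order. By Proposition \ref{mult}, the equilibrium is time inconsistent.

Let $\varepsilon\ne0$, so that (H4) holds. Equation \eqref{adj} gives $y(s)=\E[\bar x(1)|\mathcal F_s]$, and the follower's condition is $\bar u_1+y+\varepsilon k=0$. Stationarity would require $y+\varepsilon k=0$ and $\bar u_2+y=0$. Then $\bar u_1=0$ and $d\bar x=-y\,ds$, so $y(s)=\bar x(s)-(1-s)y(s)$. Thus $y$ has finite variation, which forces $k=0$, then $y=0$, and then $x_0=0$. By Theorem \ref{main}, for every $\varepsilon\ne0$ the game is not closed-loop solvable, and $\ell>0$.
\end{Example}

The obstruction can also occur when no control enters the diffusion.

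\begin{Example}
Let $n=m_2\ge2$, $m_1=1$, $B_2=I$ and $D_1=D_2=0$. Take constant data, with a vector $B_1\ne0$ that is not an eigenvector of $C$. Then (H4) holds. Let
\[
J_i^t=\E\Big[\ip{G^ix(T)}{x(T)}+\int_t^T\big(\ip{Q^ix}{x}+r_iu_1^2+|u_2|^2\big)ds\Big],
\]
with $G^i>0$, $Q^i\ge0$ and $r_i>0$. Since $\hat F(T)=G^1$, all of (H1)--(H5) hold. We have $\Theta_1^*(T)=-r_2^{-1}B_1^\top G^2$, so
\[
\Delta^*(T)=B_1^\top\Big(G^1-\frac{r_1}{r_2}G^2\Big).
\]
If $r_2G^1B_1\ne r_1G^2B_1$, Theorem \ref{team} shows that the game is not closed-loop solvable on any horizon, however short.
\end{Example}

Assumption (H3) cannot be omitted from Theorem \ref{main}.

\begin{Example}
Take Example \ref{ex1} with $\varepsilon=0$. Append a second state variable with $dx'=u_1\,dW$, and leave the costs unchanged. Now $D_1=(0,1)^\top$ is injective, and (H1), (H2) and (H4) hold. The equilibrium controls are the same as before. So the game is closed-loop solvable and time inconsistent.
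\end{Example}

\section{Concluding remarks}

Among games satisfying (H1)--(H3), the triples $(B_1,C,D_1)$ for which closed-loop solvability always forces time consistency are exactly those with no nonzero silent subspace (Theorems \ref{main} and \ref{sharp}). For these triples, and under (H5), the leader can dispense with memory only if the follower already chooses what the leader would have chosen. For time-invariant games this is an algebraic condition that does not depend on the horizon (Theorem \ref{team}).

The results concern linear feedback with deterministic gains, and a follower who responds to the leader's control process, as in \cite{LS}. They do not restrict feedback of the enlarged state $(x,p)$, which carries memory. We have not treated nonlinear or random gains. It would also be of interest to find the counterpart of (H4) when the leader can steer only part of the follower's backward variable.

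\end{document}
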